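\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{S}_R}

\begin{document}
\title{Robust Seriation with Errors in Every Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seriation arranges objects along a line using their pairwise similarities. For a shuffled band matrix of size $n$ and bandwidth $\delta$, Recanati, Servant, Vert and d'Aspremont proved that the true ordering solves both the $\ell_1$ robust seriation problem and a truncated 2-SUM problem, provided the whole matrix has at most $n-\delta-1$ outliers. This is less than one outlier per row. We extend their theorem to order $\delta$ errors in every row. The exact conclusion survives about $n\delta/8$ outliers, as long as they do not crowd the edge of the band. If instead each row has $d\leq c\delta$ arbitrary errors, for a small absolute constant $c$, then every solution of either problem places each object within $3\delta$ of its true position, and within $O(d)$ on average. Finally, we find the exact breakdown point of the model. With $d_+$ spurious and $d_-$ missing entries per row, a cubic time algorithm recovers all positions to the optimal accuracy $O(d_++d_-)$ whenever $d_++d_-<\delta$, and no method avoids an error of order $n$ otherwise.
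\end{abstract}
\maketitle

\section{Introduction}
The input of a seriation problem is a symmetric matrix $A$ of similarities between $n$ objects. The objects are assumed to lie on a line, with nearby objects more alike than distant ones, and the task is to find their order. The question goes back to the dating of archaeological deposits \citep{Robi51}. It reappears in genome assembly, where the objects are DNA reads and repeated sequences create similarities between reads that are far apart. The ideal data are described by the following notion from \citet{RSVA}.

\begin{definition}\label{def:R}
A symmetric matrix $S$ is a strong-R-matrix, written $S\in\cR$, if $S_{ij}\leq S_{kl}$ whenever $|i-j|\geq|k-l|$.
\end{definition}

Let $\cP_n$ be the set of permutations of $[n]=\{1,\dots,n\}$, where $\pi_u$ is the position given to object $u$. The \emph{flip} of $\pi$ is $u\mapsto n+1-\pi_u$. To cope with corrupted data, \citet{RSVA} proposed the two problems
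\begin{align}
&\mbox{minimize}\quad \textstyle\sum_{u,v}|S_{\pi_u\pi_v}-A_{uv}| &&\mbox{over } \pi\in\cP_n,\ S\in\cR, \tag{RS}\label{RS}\\
&\mbox{minimize}\quad \textstyle\sum_{u,v}A_{uv}\min(\lambda,|\pi_u-\pi_v|^2) &&\mbox{over } \pi\in\cP_n, \tag{R2SUM($\lambda$)}\label{R2}
\end{align}
called robust seriation and robust 2-SUM. Their main theorem (Proposition 2.2 there) concerns a binary band matrix of bandwidth $\delta$ with $s$ extra ones outside the band. It states that the true ordering solves both \ref{RS} and R2SUM($\delta^2$) when $s\leq n-\delta-1$. The band has about $2n\delta$ entries, so the tolerated fraction of errors vanishes as $\delta$ grows. The theorem does not allow missing entries, and it does not say whether other solutions resemble the true one, or how to compute a good ordering.

Without errors, seriation is solved by a spectral method \citep{Atkins}, and its links with 2-SUM and quadratic assignment are well understood \citep{Fogel,LS}. For arbitrary inputs, \citet{CS} approximate the best Robinson fit in the $\ell_\infty$ norm, \citet{GJ} bound the $\ell_1$ distance to Robinson matrices for a given ordering, and \citet{Erm} fits bands and other patterns by local search. Recovery guarantees have mostly been obtained for independent noise. \citet{JS} order random graphs drawn from a graphon, and \citet{IGV} attain the minimax rate for bi-Lipschitz matrices. For a circular band of known width $n^{o(1)}$, \citet{DWXY} find the exact recovery threshold of maximum likelihood. Closer to our algorithm, \citet{CLR} and \citet{PSTW} remove random long-range edges by counting common neighbors. We know of no improvement of the bound $n-\delta-1$, and of no analysis of the solutions of \ref{RS} or \ref{R2} when an adversary corrupts every row.

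This paper makes three contributions. In Section~\ref{sec:exact}, we prove an exact equivalence theorem which contains that of \citet{RSVA} and allows about $n\delta/8$ outliers. In Section~\ref{sec:stable}, we allow arbitrary errors inside and outside the band, again of order $\delta$ per row, and show that \emph{all} solutions of both problems are uniformly close to the true ordering. In Section~\ref{sec:algo}, we show that recovery becomes impossible at exactly $\delta$ errors per row, and give a polynomial time algorithm that succeeds up to this point.

\section{Robust Seriation}\label{sec:exact}

\subsection{Band Matrices with Outliers}
Throughout, $1\leq\delta<n$ are integers, intervals are sets of integers, and $C$ denotes absolute constants. The matrix $A$ is binary and symmetric with unit diagonal. We write $\nnz$ for the number of non-zero entries, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ for the entrywise inner product and norm, and we compare matrices entrywise. In the analysis, objects are labeled so that the true ordering is the identity. We let $\err(\pi)$ be the smaller of the values of $\max_u|\pi_u-u|$ for $\pi$ and for its flip.

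Let $B^k_\pi$ be the matrix with entries $\mathbf 1[|\pi_u-\pi_v|\leq k]$, and put $B=B^\delta_{\id}$. The class $\cM_n(\delta,s)$ of \citet{RSVA} consists of the matrices $A\geq B$ with $\nnz(A-B)=s$. The non-zero entries of $A-B$ are the \emph{outliers}.

Definition~\ref{def:R} forces $S$ to be constant along each diagonal. The discussion in \citet{RSVA} also suggests a looser reading, in which the inequality is required only when $|i-j|>|k-l|$. We write RS$'$ for robust seriation under that reading, and treat both.

As they observe, $S$ may be taken binary for each $\pi$. Indeed, after clipping $S$ to $[0,1]$, its cost is the average over $t\in(0,1)$ of the costs of the feasible matrices $\mathbf 1[S>t]$, and setting the diagonal to one does no harm. Indexing $S$ by objects, \ref{RS} thus minimizes $\|A-S\|_1$ over the matrices $S=B^k_\pi$ with $0\leq k<n$. Likewise, RS$'$ minimizes it over the symmetric binary $S$ with $B^k_\pi\leq S\leq B^{k+1}_\pi$.

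For $\pi\in\cP_n$, put
\begin{gather*}
N(u)=\{v\in[n]:|u-v|\leq\delta\},\qquad N_\pi(u)=\{v\in[n]:|\pi_u-\pi_v|\leq\delta\},\\
h(u)=|N(u)\,\triangle\,N_\pi(u)|.
\end{gather*}
For two sets, let $\Delta(P,Q)=\max(|P\setminus Q|,|Q\setminus P|)$. Short distances can be read from neighborhoods.

\begin{lemma}\label{lem:dist}
Let $n\geq4\delta$ and $\rho(t)=\min(|t|,\delta+1)$. For all $u,v$, we have $\rho(\Delta(N(u),N(v)))=\rho(u-v)$ and
\begin{equation}\label{eq:dist}
|\rho(\pi_u-\pi_v)-\rho(u-v)|\leq h(u)+h(v).
\end{equation}
\end{lemma}
\begin{proof}
Let $u<v$. If $v-u>2\delta$, the two neighborhoods are disjoint and have at least $\delta+1$ elements. Otherwise, their differences are $[u-\delta,v-\delta)\cap[n]$ and $(u+\delta,v+\delta]\cap[n]$. Both have at most $v-u$ elements. The first has exactly $v-u$ if $u>\delta$, and the second does if $u\leq\delta$. This proves the identity, which also holds for $N_\pi$ with $\pi_u-\pi_v$ in place of $u-v$. Adding or deleting one element of either set changes $\Delta$ by at most one, which gives \eqref{eq:dist}.
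\end{proof}

\subsection{Robust 2-SUM}
We first note that $n-\delta-1$ cannot be increased as a bound on $s$ alone. Let $n\geq4\delta$, $m=n-\delta-1$ and $q=\lfloor m/2\rfloor+1$, and let $\tau$ exchange $1$ and $2$. Then $B^{\delta+1}_\tau$ consists of $B$ and $m$ further pairs. Take $q$ of these pairs as outliers, including $\{1,\delta+3\}$, so that $s=2q$ is the first even integer above $m$. The matrix $B^{\delta+1}_\tau$ costs $2(m-q)$. The matrix $B^k_{\id}$ costs at least $2q>2(m-q)$ if $k\leq\delta$. It also costs more than $2(m-q)$ if $k=\delta+1$, since it misses an outlier, and if $k>\delta+1$, by counting non-zeros. So the identity does not solve \ref{RS}.

In this example the outliers touch the band and imitate a wider one. Outliers that keep away from its edge are much less harmful.

\begin{definition}\label{def:thin}
A symmetric binary matrix $E$ is \emph{thin} if each row has fewer than $\delta/8$ non-zero entries, and the $r$-th closest of them to the diagonal is at distance at least $\delta+8r+2$ from it, for every $r$.
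\end{definition}

Put $y(u,v)=\min(|u-v|-\delta,\ \delta+1)$. Then $E$ is thin if and only if any $r\geq1$ non-zero entries of a row include one with $y\geq8r+2$. For instance, any symmetric pattern with fewer than $\delta/8$ entries per row, all at distance more than $2\delta$ from the diagonal, is thin.

\begin{theorem}\label{thm:exact}
Let $A=B+E+F\in\cM_n(\delta,s)$, where $E$ is thin and $F$ is any symmetric binary matrix with
\begin{equation}\label{eq:budget}
\nnz(F)+\min(\nnz(E),\delta)\leq n-\delta-1 .
\end{equation}
\begin{enumerate}
\item[(a)] The true ordering solves \ref{RS}, and solves \ref{R2} for all $0<\lambda\leq(\delta+1)^2$.
\item[(b)] If \eqref{eq:budget} is strict and $\delta^2<\lambda\leq(\delta+1)^2$, the two problems have the same optimal permutations, namely those with $B^\delta_\pi\leq A$.
\item[(c)] If $F=0$ and $n\geq4\delta$, these permutations are the true ordering and its flip, and they also solve RS$'$.
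\end{enumerate}
\end{theorem}

Part (a) with $E=0$ and $\lambda=\delta^2$ is the theorem of \citet{RSVA}. Giving up $\delta$ of their arbitrary outliers makes room for up to about $n\delta/8$ thin ones.

\begin{proof}
Put $\alpha_k=\min(\lambda,(k+1)^2)-\min(\lambda,k^2)\geq0$. For $\lambda\leq(\delta+1)^2$, the objective of \ref{R2} equals
\[
\lambda\nnz(A)-\sum_{k=0}^{\delta}\alpha_k\langle A,B^k_\pi\rangle .
\]
Every inner product takes its largest possible value when $B^\delta_\pi\leq A$, in particular at the identity. If $\lambda>\delta^2$, then $\alpha_\delta>0$, so this condition is also necessary for optimality.

We turn to robust seriation. Let $S$ be symmetric and binary, with $B^k_\pi\leq S\leq B^{k+1}_\pi$ and $k<n$. Let $g(u)$ count the $v$ with $S_{uv}=1$ and $B_{uv}=0$, and put $G=\sum_ug(u)$. Let $L$ count the entries where $B$ is one and $S$ is zero. Comparing entries gives
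\begin{equation}\label{eq:diff}
\|A-S\|_1-\|A-B\|_1=L+G-2\langle E+F,S\rangle .
\end{equation}
If $\nnz(S)\leq\nnz(B)$, then $L\geq G\geq\langle E+F,S\rangle$. In this case \eqref{eq:diff} is non-negative, and it vanishes exactly when $\nnz(S)=\nnz(B)$ and $S\leq A$.

Suppose now that $k\geq\delta$, and consider a pair with $E_{uv}=S_{uv}=1$. Rows $u$ and $v$ of $S$ have at least $k+1$ ones in common. To see this, take $k+1$ consecutive positions containing $\pi_u$ and $\pi_v$ if $|\pi_u-\pi_v|\leq k$, and all positions from $\pi_u$ to $\pi_v$ otherwise. The same rows of $B$ have at most $\delta+1-y(u,v)$ ones in common. Hence
\[
g(u)+g(v)\geq y(u,v)+k-\delta .
\]
Charge the pair to an endpoint with the larger value of $g$. If $u$ receives $r\geq1$ pairs, thinness gives $2g(u)\geq8r+2+k-\delta$. So $g(u)\geq4r$, and $g(u)\geq4r+2$ if $k>\delta$. Each pair accounts for two entries, and therefore
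\begin{equation}\label{eq:charge}
2\langle E,S\rangle\leq G\quad\mbox{if }k\geq\delta,\qquad\quad
2\langle E,S\rangle\leq G-\sum_u\min(g(u),2)\quad\mbox{if }k>\delta .
\end{equation}

Let $k>\delta$. We claim that $\sum_u\min(g(u),2)\geq2(n-2\delta-1)$, and we may assume $n\geq2\delta+2$. Rows of $B$ have at most $2\delta+1$ ones. Thus $g\geq2$ for the objects in positions $\delta+2,\dots,n-\delta-1$, and $g\geq1$ for those in positions $\delta+1$ and $n-\delta$. This proves the claim. We also have $G\geq\nnz(S)-\nnz(B)\geq2(n-\delta-1)$ and $\langle E,S\rangle\leq\nnz(E)$. Together with \eqref{eq:charge}, these bounds give
\[
G-2\langle E,S\rangle\geq2\big(n-\delta-1-\min(\nnz(E),\delta)\big)\geq2\nnz(F).
\]
So \eqref{eq:diff} is non-negative, and it is positive if \eqref{eq:budget} is strict. Taking $S=B^k_\pi$ proves (a) and (b).

Under the hypotheses of (c), inequality \eqref{eq:budget} is strict. If $S=B^\delta_\pi\leq A$, then $G=\langle E,S\rangle\leq G/2$, so $S=B$. By \eqref{eq:dist}, consecutive objects then have consecutive positions, and $\pi$ is the identity or its flip. For RS$'$, the case $k<\delta$ has $\nnz(S)\leq\nnz(B)$, and the case $k\geq\delta$ follows from \eqref{eq:diff} and \eqref{eq:charge}.
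\end{proof}

The restriction to $F=0$ for RS$'$ has a reason. Take the outliers $\{1,\delta+2\}$ and $\{1,\delta+3\}$, and $\tau$ as above. Then $B^\delta_\tau\leq A\leq B^{\delta+1}_\tau$, so $\tau$ has cost zero in RS$'$. The identity has positive cost, since $A_{1,\delta+3}>A_{2,\delta+3}$. Under the looser reading, the theorem of \citet{RSVA} therefore fails at $s=4$, so it must be read with Definition~\ref{def:R} as stated.

\subsection{Random Outliers}
The synthetic experiments of \citet{RSVA} place the outliers at random. Theorem~\ref{thm:exact} covers order $n\delta$ random outliers.

\begin{corollary}
Let $n\geq4\delta$, and let each pair outside the band be an outlier independently with probability $p\leq\delta/(100n)$. With probability at least $1-C/n$, the matrix $A$ has a decomposition as in Theorem~\ref{thm:exact} for which \eqref{eq:budget} is strict.
\end{corollary}
\begin{proof}
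Rank the outliers of each row by distance to the diagonal, breaking ties in a fixed way. Call the $r$-th one bad if it has $y\leq8r+1$. Let $Z_u$ count the bad outliers of row $u$, and put $Z=\sum_uZ_u$. Place the bad entries and their transposes in $F$. The remaining outliers form a thin matrix, and $\nnz(F)\leq2Z$.

The expected number of outliers with $y\leq9r$ in a row is at most $18rp$ if $9r\leq\delta$, and at most $np$ otherwise. Both bounds are at most $0.09r$. So the $r$-th outlier exists and is bad with probability at most $(0.09r)^r/r!\leq4^{-r}$. It follows that $\mathbf EZ_u\leq0.09+1/12<1/5$ and $(\mathbf EZ_u^2)^{1/2}\leq\sum_{r\geq1}2^{-r}=1$.

Rows $u\neq v$ share only the variable $A_{uv}$. With $Y_{uv}=\mathbf E[Z_u\mid A_{uv}]$, we get
\[
\operatorname{Cov}(Z_u,Z_v)=\operatorname{Cov}(Y_{uv},Y_{vu})\leq\tfrac12(\Var Y_{uv}+\Var Y_{vu}).
\]
By orthogonality, $\sum_v\Var Y_{uv}\leq\Var Z_u\leq1$. Hence $\Var Z\leq2n$. Chebyshev's inequality gives $2Z<n/2-1\leq n-2\delta-1$ with probability at least $1-C/n$.
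\end{proof}

\subsection{Huber Loss}
These results rely on the truncation in \ref{R2}. \citet{RSVA} also use the Huber loss, equal to $t^2$ for $t\leq\delta$ and to $\delta(2t-\delta)$ beyond. Let $n\geq4\delta$ and take the outliers $\{u,n+1-u\}$ with $u\leq n/4$, which are thin when $\delta>8$. An ordering with $\err(\pi)\leq n/8$ keeps these pairs at distance at least $n/4$, so its Huber cost is $\Omega(\delta n^2)$. The folded list $1,n,2,n-1,\dots$ makes them adjacent and keeps the pairs of the band within distance $2\delta$, so it costs $O(n\delta^3)$. For $n\geq C\delta^2$, every Huber minimizer thus has error above $n/8$, with at most one outlier per row.

\section{Seriation with Arbitrary Errors}\label{sec:stable}

\subsection{Problem setting}
We now let the errors fall anywhere. In genome assembly, a zero inside the band is an overlap that went undetected.

\begin{definition}
A matrix $A$ belongs to $\cC_n(\delta,d_+,d_-)$ if each row has at most $d_+$ ones outside the band $B$ and at most $d_-$ zeros inside it. We write $d=d_++d_-$.
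\end{definition}

The examples of Section~\ref{sec:exact} show that the true ordering need not be optimal, even for bounded $d$. We ask instead how far the optimal orderings can be from it. Comparing total costs does not answer this question. The errors have total mass up to $nd$, whereas cutting the line in two and exchanging the halves costs only $O(\delta^2)$.

\subsection{Stability of the Solutions}
\begin{theorem}\label{thm:stable}
There are absolute constants $c,C>0$ with the following property. Let $n\geq5\delta$ and $A\in\cC_n(\delta,d_+,d_-)$ with $1\leq d\leq c\delta$. Let $\pi$ be any solution of \ref{RS}, of RS$'$, or of \ref{R2} with $|\sqrt\lambda-\delta|\leq d$. Then, after flipping $\pi$ if necessary,
\[
\max_u|\pi_u-u|\leq3\delta\qquad\mbox{and}\qquad\frac1n\sum_u|\pi_u-u|\leq Cd .
\]
\end{theorem}

We reduce the three problems to one. Call $w:\{1,2,\dots\}\to[0,1]$ a \emph{$\delta$-kernel} if it is non-increasing, $w(t)\geq1-t/\delta$ for all $t$, and $w(t)=0$ for $t>\delta$. Put
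\[
\Phi(\pi)=\sum_{u<v}A_{uv}\,w(|\pi_u-\pi_v|),\qquad
e(u)=\sum_{v\notin N(u)}w(|\pi_u-\pi_v|),\qquad g(u)=|N_\pi(u)\setminus N(u)| .
\]
At most two objects lie at any given distance from $u$, so
\begin{equation}\label{eq:e}
e(u)\geq\frac1\delta\sum_{j=0}^{g(u)-1}\lfloor j/2\rfloor\geq\frac{g(u)(g(u)-2)}{4\delta}.
\end{equation}

\begin{proposition}\label{prop:kernel}
There is an absolute constant $0<c_0\leq1/1000$ with the following property. Let $n\geq4\delta$, let $d$ be an integer with $1\leq d\leq c_0\delta$, and let $A$ differ from $B$ in at most $d$ entries per row. If $\pi$ maximizes $\Phi$ for a $\delta$-kernel, then, after a flip if necessary,
\[
\max_u|\pi_u-u|\leq2.1\,\delta\qquad\mbox{and}\qquad\sum_u|\pi_u-u|\leq C\sum_uh(u).
\]
\end{proposition}

The proof is in the Supplementary Material (Section~\ref{sec:supp}). In the spirit of the contour argument of \citet{Peierls}, it repairs only the badly ordered regions. Elsewhere it keeps the local order chosen by $\pi$, so that only the errors meeting the repaired regions have to be paid for.

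\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $c=c_0/10$. We first show that $\pi$ maximizes $\Phi$ for some $\delta'$-kernel with $|\delta'-\delta|\leq3d$. For \ref{R2}, take $w(t)=\max(1-t^2/\lambda,0)$ and $\delta'=\lfloor\sqrt\lambda\rfloor$.

For \ref{RS} or RS$'$, let $S$ be an optimal binary matrix for $\pi$, with parameter $k$. Then $\|A-S\|_1\leq\|A-B\|_1\leq nd$, so $\|S-B\|_1\leq2nd$. For $1\leq t\leq2\delta$, at least $n$ entries lie at distance $t$ from the diagonal. Comparing $\nnz(S)$ with $\nnz(B)$ gives $\delta-2d-1\leq k\leq\delta+2d$. For \ref{RS}, the permutation $\pi$ maximizes $\langle A,B^k_\tau\rangle$ over $\tau$, and we take $\delta'=k$. For RS$'$, the best matrix between $B^k_\tau$ and $B^{k+1}_\tau$ has cost
\[
\nnz(B^k_{\id})+\nnz(A)-\langle A,B^k_\tau+B^{k+1}_\tau\rangle .
\]
So we take $\delta'=k+1$, with $w(t)=1$ for $t\leq k$ and $w(k+1)=1/2$.

The matrix $A$ differs from $B^{\delta'}_{\id}$ in at most $7d$ entries per row, and $0.9\delta\leq\delta'\leq1.1\delta$. Proposition~\ref{prop:kernel} applies with $(\delta',7d)$ in place of $(\delta,d)$, and gives the first bound. With $h,g,e$ now defined from $\delta'$, it remains to show that $\sum_uh(u)\leq Cnd$. For \ref{RS} and RS$'$,
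\[
\sum_uh(u)\leq\|B^{\delta'}_\pi-S\|_1+\|S-B\|_1+\|B-B^{\delta'}_{\id}\|_1\leq2n+2nd+6nd .
\]
For \ref{R2}, the kernel is $(2/\delta')$-Lipschitz. Splitting $A$ into the band and the errors gives
\[
0\leq\Phi(\pi)-\Phi(\id)\leq-\frac12\sum_ue(u)+\frac{14d}{\delta'}\sum_u|\pi_u-u| .
\]
Let $\bar g$ be the mean of $g$, so that $\sum_uh(u)=2n\bar g$. By \eqref{eq:e}, convexity and Proposition~\ref{prop:kernel}, we obtain $\bar g(\bar g-2)\leq Cd\,\bar g$. Hence $\bar g=O(d)$.
\end{proof}

\section{Robust Seriation Algorithms}\label{sec:algo}
Theorem~\ref{thm:stable} concerns exact solutions of combinatorial problems, and its constant $c$ is small. We now give a direct method which works for all $d<\delta$, and show that this range cannot be extended.

\subsection{Ordering by Graph Distances}
Given a connected graph, the procedure \textsc{Sweep} picks any vertex $z$, finds a vertex $z'$ farthest from $z$, and sorts the vertices by their distance from $z'$. On other graphs it returns any ordering. Such repeated searches are classical in bandwidth reduction \citep{GPS}, and graph distances are a standard proxy for latent distances \citep{ACPV}.

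\begin{lemma}\label{lem:sweep}
Let $K,t$ be positive integers. Suppose that a graph on $[m]$ contains all pairs with $|u-v|\leq t$, and only pairs with $|u-v|\leq Kt$. Then \textsc{Sweep} has error at most $2K^3t$.
\end{lemma}
\begin{proof}
Let $\ell$ be the distance from $z$, and let $z\leq u<v$. Let $x$ be the last vertex with $x\leq u$ on a shortest path from $z$ to $v$. Then $u-x<Kt$, so $\ell(u)\leq\ell(x)+K$, while $\ell(v)\geq\ell(x)+(v-u)/(Kt)$. Thus $\ell(v)>\ell(u)$ if $v-u>K^2t$. The symmetric statement holds to the left of $z$. So $z'$ is within $K^2t$ of an end, say the left one.

Now measure distances from $z'$, and let $v-u>2K^3t$. If $u\geq z'$, the argument above puts $u$ before $v$. If $u<z'$, then $u$ is at distance at most $K^2$, and $v$ is at distance more than $K^2$. So only pairs within $2K^3t$ of each other can be inverted, which bounds the error.
\end{proof}

\subsection{Recovery up to the Breakdown Point}
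Write $A_u=\{v:A_{uv}=1\}$ and $\gamma(u,v)=|A_u\cap A_v|$. When $d$ is well below $\delta$, comparing rows estimates short distances to within $d$. Ordering from such estimates is a known strategy \citep{IGV}, as is thresholding $\gamma$ \citep{CLR,JS}. When $d$ approaches $\delta$, however, the threshold that excludes distant pairs is only guaranteed to retain consecutive objects, and it may lose those near the two ends. Steps 3 to 6 of Algorithm~\ref{alg} deal with these two difficulties.

\begin{algorithm}[ht]
\caption{Seriation by filtered graph distances.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A shuffled matrix from $\cC_n(\delta,d_+,d_-)$, and $\delta,d_+,d_-$ with $1\leq d<\delta$.
\STATE If $3d\leq\delta$, join $u$ and $v$ when $\Delta(A_u,A_v)\leq2d$, and return the result of \textsc{Sweep}.
\STATE Otherwise, set $\theta=\delta-d_-$. Let $\Gamma$ join $u$ and $v$ when $\gamma(u,v)\geq2\theta$.
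\STATE Let $\Gamma'$ be the undirected graph joining each $u$ to all vertices of its component in the subgraph of $\Gamma$ induced by $\{u\}\cup\{v:\gamma(u,v)\geq3\theta/2\}$.
\STATE Let $V$ be the set of vertices whose ball of radius $21$ in $\Gamma'$ has more than $\delta$ elements.
\STATE Join two vertices of $V$ when their distance in $\Gamma'$ is at most $400$. Order $V$ by \textsc{Sweep} on this graph, and mark its first $\lfloor|V|/2\rfloor$ elements.
\STATE While some unmarked $u\notin V$ has at least $\theta$ marked elements in $A_u$, mark $u$.
\ENSURE The marked objects outside $V$, then $V$ in the order found, then the remaining objects.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $n\geq4\delta$ and $d=d_++d_-\geq1$, and consider shuffled matrices from $\cC_n(\delta,d_+,d_-)$.
\begin{enumerate}
\item[(a)] If $d<\delta$, Algorithm~\ref{alg} runs in time $O(n^3)$ and returns $\pi$ with $\err(\pi)\leq Cd$.
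\item[(b)] If $d<\delta$, no method can guarantee an error below $d/2$.
\item[(c)] If $d\geq\delta$, no method can guarantee an error below $(n-2)/4$.
\end{enumerate}
\end{theorem}

In particular, the ordering of a matrix in $\cM_n(\delta,s)$ can be recovered to within $O(\delta)$ from $\delta-1$ arbitrary outliers in every row, and in general not from $\delta$.

\begin{proof}
(a) The algorithm compares all pairs of rows and performs $O(n)$ graph searches, which takes time $O(n^3)$.

Suppose that $3d\leq\delta$. The quantities $\Delta(A_u,A_v)$ and $\Delta(N(u),N(v))$ differ by at most $d_++d_-=d$. By Lemma~\ref{lem:dist}, the graph of step 1 satisfies Lemma~\ref{lem:sweep} with $t=d$ and $K=3$. The error is at most $54d$.

Suppose that $3d>\delta$. We need an error $O(\delta)$, so we may assume that $n/\delta$ exceeds a large absolute constant. Note that $d_+<\theta$. Let $Q=[\delta+1,n-\delta]$. For $u,v\in Q$,
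\begin{equation}\label{eq:gamma}
\gamma(u,v)\geq2\delta+1-|u-v|-2d_-=2\theta+1-|u-v| ,
\end{equation}
so consecutive elements of $Q$ are adjacent in $\Gamma$. Any pair with $|u-v|>2\delta$ has $\gamma(u,v)\leq2d_+<2\theta$. So the edges of $\Gamma$ have length at most $2\delta$. Clearly $\Gamma\subseteq\Gamma'$.

\emph{The edges of $\Gamma'$ have length at most $6\delta$.} Let $O_u=A_u\setminus N(u)$, so that $|O_u|<\theta$. Suppose that $|v-u|>2\delta$ and $\gamma(u,v)\geq3\theta/2$. Since $A_u\cap A_v\subseteq O_v\cup(N(v)\cap O_u)$, we get $|N(v)\cap O_u|>\theta/2>|O_u|/2$. For fixed $u$, any two such vertices $v$ therefore have intersecting neighborhoods, and lie within $2\delta$ of each other. If a path from $u$ in the induced subgraph of step 3 leaves $[u-2\delta,u+2\delta]$, it first does so at such a vertex with $|v-u|\leq4\delta$. The whole path thus stays within $6\delta$ of $u$.

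\emph{Elements $u<v$ of $Q$ with $v-u\leq\lceil\delta/7\rceil$ are within three steps in $\Gamma'$.} If $\theta\geq2\delta/7$, then \eqref{eq:gamma} gives $\gamma(u,z)\geq3\theta/2$ for all $z\in[u,v]$, so $u$ and $v$ are adjacent in $\Gamma'$. Let $\theta<2\delta/7$. The sets $A_z\cap N(z)$ with $z\in[u,v]$ have at least $\delta+1+\theta$ elements each, and lie in an interval of $2\delta+1+v-u$ elements. If three of these vertices were pairwise non-adjacent in $\Gamma$, inclusion--exclusion would give
\[
3(\delta+1+\theta)-3(2\theta-1)\leq2\delta+1+v-u .
\]
This means $v-u\geq\delta-3\theta+5>\delta/7+5$, which is false. The subgraph of $\Gamma$ on $[u,v]$ is thus connected and has no three independent vertices, so its diameter is at most three.

\emph{The set $V$ is ordered with error $O(\delta)$.} By the last claim, for each integer $j$, elements of $Q$ at most $j\delta$ apart are within $21j$ steps in $\Gamma'$. In particular $Q\subseteq V$. If $u\in V$ and $u\leq\delta$, some path of at most $21$ steps from $u$ leaves $[1,\delta]$, and it first does so in $(\delta,7\delta]\subseteq Q$. The same holds at the other end. So every $u\in V$ is within $21$ steps of some $u'\in Q$ with $|u-u'|\leq7\delta$.

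If the ranks of $u$ and $v$ in $V$ differ by at most $\delta$, then $|u-v|\leq3\delta$ and $|u'-v'|\leq17\delta$. So $u$ and $v$ are within $21\cdot19<400$ steps. Conversely, the edges of step 5 have length at most $2400\delta$. Lemma~\ref{lem:sweep} applies to the ranks, with $t=\delta$ and $K=2400$.

\emph{The other objects go to the correct ends.} By symmetry, assume that the order found on $V$ is close to the increasing one. As $n/\delta$ is large, step 5 marks all of $V\cap[1,2\delta]$ and nothing in $(n-2\delta,n]$. The first $u>n-\delta$ marked in step 6 would have no marked element in $N(u)$, hence at most $d_+<\theta$ in $A_u$. So no such $u$ is marked. The largest $u\leq\delta$ left unmarked would have all of $u+1,\dots,u+\delta$ marked, and at least $\delta-d_-=\theta$ of these lie in $A_u$. So every $u\leq\delta$ is marked. The output therefore has error $O(\delta)$.

For (b) and (c), it suffices to find a matrix which meets the error bounds both for the identity and for another ordering $\tau$. By the triangle inequality, any output then has error at least $\err(\tau)/2$ for one of the two.

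(b) Let $\tau$ exchange $1$ and $d+1$, so that $\err(\tau)=d$. The matrices $B$ and $B^\delta_\tau$ differ only on the pairs $\{1,v\}$ and $\{d+1,v\}$ with $\delta+2\leq v\leq\delta+d+1$. Set both pairs to one for $d_+$ values of $v$, and both to zero for the other $d_-$ values. Keep the common entries elsewhere.

(c) Let $m=\lfloor n/2\rfloor$, and let $\tau$ list the objects as $m+1,\dots,n,1,\dots,m$. Since $\tau_m=n$ and $\tau_{m+1}=1$, we have $\err(\tau)\geq n/2-1$. The matrices $B$ and $B^\delta_\tau$ differ on two families of pairs $u\leq m<v$. Those with $t=v-u\leq\delta$ lie only in $B$, and those with $t=n-(v-u)\leq\delta$ lie only in $B^\delta_\tau$. In each family, an object belongs to at most one pair for each value of $t$. In both families, set a pair to zero if $t\leq d_-$ and to one otherwise. Keep the common entries elsewhere. For either ordering, each row then has at most $d_-$ missing entries and at most $\max(\delta-d_-,0)\leq d_+$ spurious ones.
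\end{proof}

\section{Conclusion}
Robust seriation and robust 2-SUM tolerate a number of errors per row proportional to the bandwidth. The true ordering remains exactly optimal under thin outliers, and all optimal orderings remain close to it under arbitrary errors. Recovery is possible, in polynomial time, precisely when $d_++d_-<\delta$.

The threshold of Theorem~\ref{thm:algo} is exact, but we have not optimized the other constants. The proof of Theorem~\ref{thm:stable} gives an extremely small $c$, so that result is meaningful only for large bandwidths, and the constant $C$ of Theorem~\ref{thm:algo} is large when $d>\delta/3$. The exact breakdown points of \ref{RS} and \ref{R2} themselves remain open.

\section{Supplementary Material}\label{sec:supp}
We prove Proposition~\ref{prop:kernel}. Throughout, $\pi$ maximizes $\Phi$ and $W=\sum_{t\geq1}w(t)\geq(\delta-1)/2$. Flipping $\pi$ changes none of $\Phi,h,g,e$.

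\subsection{Well-ordered intervals}
Let $a$ be an integer with $d\leq a\leq\delta/1000$. An object $u$ is \emph{$a$-regular} if $h(u)\leq a$. By \eqref{eq:dist}, any two $a$-regular objects satisfy
\begin{equation}\label{eq:iso}
\big||\pi_u-\pi_v|-|u-v|\big|\leq h(u)+h(v)\leq2a\qquad\mbox{if }\min(|u-v|,|\pi_u-\pi_v|)\leq\delta/2 .
\end{equation}
An interval $U\subseteq[n]$ is \emph{$a$-good} if $|U|\geq\delta$ and any $\delta$ consecutive elements of $U$ include at most $a$ that are not $a$-regular. Put $U^\circ=\{u:N(u)\subseteq U\}$.

\begin{lemma}\label{lem:good}
Let $U$ be $a$-good. After flipping $\pi$ if necessary, the following hold.
\begin{enumerate}
\item[(i)] If $u,v\in U$ are $a$-regular and $v-u>60a$, then $\pi_v>\pi_u$.
\item[(ii)] For each $u\in U^\circ$, there is an $a$-regular $u^*\in U$ with $|u-u^*|\leq\delta$ and $|\pi_u-\pi_{u^*}|\leq\delta$.
\item[(iii)] If $u,v\in U^\circ$ and $v-u>5\delta$, then $\pi_v>\pi_u$.
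\end{enumerate}
\end{lemma}
Property (i) determines whether the flip is needed. We call this choice the \emph{orientation} of $U$.

\begin{proof}
(i) Any $a+1$ consecutive elements of $U$ include a regular one. Let $z_1$ be the first regular element of $U$, and let $z_{i+1}$ be the first one that is at least $z_i+10a$, as long as it exists. The gaps lie in $[10a,11a]$. By \eqref{eq:iso}, each step $\pi_{z_{i+1}}-\pi_{z_i}$ has absolute value in $[8a,13a]$, and the sum of two consecutive steps has absolute value at least $18a$. So all steps have the same sign, which we make positive.

For $u\in U$, let $i(u)$ be the last index with $z_i\leq u$, or $1$ if there is none. Then $|u-z_{i(u)}|\leq11a$, and $|\pi_u-\pi_{z_{i(u)}}|\leq13a$ if $u$ is regular. For regular $u<v$, we have $i(v)-i(u)\geq\max(0,(v-u-22a)/(11a))$, and so
\begin{equation}\label{eq:slope}
\pi_v-\pi_u\geq8a\,(i(v)-i(u))-26a\geq\tfrac8{11}(v-u)-42a .
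\end{equation}
This is positive when $v-u>60a$.

(ii) If $u$ is regular, take $u^*=u$. Otherwise, choose a regular $v\in U$ with $|u-v|\leq a$. View $\pi$ as a list, delete $u$, and insert it again just after $v$. The deletion increases no distance between other objects. It therefore lowers $\Phi$ by at most the contribution of $u$, which is at most $|N(u)\cap N_\pi(u)|+d$.

If all entries of $A$ were one, the insertion would raise $\Phi$ by exactly $W$, since a list of $m$ objects would have value $\sum_{t<m}(m-t)w(t)$. For the actual $A$, the pairs avoiding $u$ lose no more than in that case. The pairs containing $u$ fall short by at most one for each $z$ with $A_{uz}=0$ within $\delta$ places of the new position of $u$. Such a $z$ has $|\pi_z-\pi_v|\leq\delta+1$, so all but at most two of them lie in $N_\pi(v)$. Moreover $|N_\pi(v)\setminus N(u)|\leq h(v)+|u-v|\leq2a$. There are thus at most $2+2a+d\leq5a$ such $z$, and the insertion gains at least $W-5a$.

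Since $\pi$ is optimal, $|N(u)\cap N_\pi(u)|\geq W-6a>3a$. The set $N(u)\subseteq U$ has at most $3a$ irregular elements, so this intersection contains a regular $u^*$.

(iii) We have $v^*-u^*>3\delta$. By \eqref{eq:slope}, $\pi_v-\pi_u\geq\frac{24}{11}\delta-42a-2\delta>0$.
\end{proof}

\subsection{Repairing the badly ordered regions}
Partition $[n]$ into consecutive \emph{blocks} with sizes in $[\delta,2\delta]$. For a block $b$, put $H_b=\sum_{u\in b}h(u)$, and call $b$ \emph{$a$-quiet} if $H_b\leq a^2/2$. Such a block has at most $a/2$ elements that are not $a$-regular. Any $\delta$ consecutive objects meet at most two blocks, so a union of consecutive $a$-quiet blocks is $a$-good.

\begin{lemma}\label{lem:quiet}
Let $a_1=\lfloor\delta/1000\rfloor$. If $c_0$ is a small enough absolute constant, every block is $a_1$-quiet.
\end{lemma}
\begin{proof}
Let $a_0=\lfloor\eta\delta\rfloor$, where the constants $c_0\leq\eta\leq1/1000$ are chosen at the end. Then $1\leq d\leq a_0\leq a_1$, $a_0\geq\eta\delta/2$ and $a_1\geq\delta/2000$. Call a block \emph{dirty} if it is not $a_0$-quiet, and \emph{loud} if it is not $a_1$-quiet. Loud blocks are dirty. Suppose that there are $n_1\geq1$ loud blocks.

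A boundary between two blocks is a \emph{cut} if it has at least ten blocks on each side, and none of the ten nearest on either side is dirty. The cuts divide $[n]$ into \emph{pieces}. Let $X$ be the union of the first piece, the last piece, and the pieces that contain a loud block. Let $n_0\geq n_1$ be the number of dirty blocks in $X$. Any twenty consecutive blocks of a piece include a dirty one, since their middle boundary is not a cut. So $X$ has at most $20(n_0+n_1+2)$ blocks, and
\begin{equation}\label{eq:X}
|X|\leq160\,\delta n_0 .
\end{equation}

Let $J$ range over the maximal intervals of $[n]\setminus X$. There are at most $n_1+1$ of them. They are bounded by at most $4n_1$ cuts, which we call \emph{junctions}. Two such intervals have a loud block between them, so they are separated by more than twenty blocks. Let $J^+$ be $J$ together with ten blocks on each side. It contains no loud block, so it is $a_1$-good, and $J\subseteq(J^+)^\circ$.

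Define a permutation $\sigma$ as follows. It fixes every element of $X$. It maps each $J$ onto itself, and lists the elements of $J$ in the order given by $\pi$ or by its flip, according to the orientation of $J^+$. We compare $\Phi(\sigma)$ with $\Phi(\pi)$.

\emph{Step 1: pairs outside $X$.} Let $u\in J$. We claim that
\begin{equation}\label{eq:isolated}
\delta<\pi_u\leq n-\delta,\qquad\mbox{and}\qquad|\pi_u-\pi_v|>\delta\ \mbox{ for all $v$ in another interval $J'$.}
\end{equation}
Both statements are invariant under flips, so we give $\pi$ the orientation of $J^+$. In this step, regular means $a_1$-regular. The interval $(u+5\delta,u+8\delta]$ lies in $(J^+)^\circ$ and has at least $2\delta$ regular elements. All are placed after $u$, by Lemma~\ref{lem:good}(iii). So some regular element of $J^+$ has position at least $\pi_u+2\delta$. Likewise, some regular element has position at most $\pi_u-2\delta$. This gives the first statement.

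Successive regular elements of $J^+$ are at most $2a_1$ apart, so by \eqref{eq:iso} their positions are at most $4a_1$ apart. Hence every position in $[\pi_u-2\delta,\pi_u+2\delta]$ is within $4a_1$ of $\pi_z$ for some regular $z\in J^+$. If $v\in J'$ had $|\pi_u-\pi_v|\leq\delta$, this would apply to the position of the element $v^*$ given by Lemma~\ref{lem:good}(ii). Then \eqref{eq:iso} gives $|z-v^*|\leq6a_1$, so $|z-v|<2\delta$. But $J^+$ and $J'$ are at least ten blocks apart. This proves \eqref{eq:isolated}.

Pairs from different intervals thus have weight zero under $\pi$. Pairs from the same interval are no farther apart under $\sigma$ than under $\pi$. So no pair outside $X$ contributes less to $\Phi(\sigma)$ than to $\Phi(\pi)$.

\emph{Step 2: pairs across a junction.} For a permutation $\tau$, put
\[
\Psi(\tau)=\sum_{u\notin X,\ v\in X}B_{uv}\,w(|\tau_u-\tau_v|),\qquad
I(\tau)=\sum_{u<v,\ u,v\in X}B_{uv}\,w(|\tau_u-\tau_v|).
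\]
Each pair of the band counted in $\Psi$ straddles one junction. Consider the junction after $x=\max J$, the left end of $J$ being symmetric. The twenty blocks around it form an $a_0$-good interval $U\subseteq J^+$. Its orientation is that of $J^+$, as we see by applying Lemma~\ref{lem:good}(i) in both intervals to two $a_0$-regular elements of $U$ more than $60a_1$ apart.

In this step, regular means $a_0$-regular. Let $u\in(x-\delta,x]$ be regular, and suppose that $z\in J$ has $z<u$ and $\sigma_z>\sigma_u$. Lemma~\ref{lem:good}(iii) for $J^+$ gives $z\geq u-5\delta$, so $z\in U$. Lemma~\ref{lem:good}(i) for $U$ then shows that $z$ is irregular or $z\geq u-60a_0$. There are at most $65a_0$ such $z$, so $\sigma_u\geq u-65a_0$. For regular $v\in(x,u+\delta]$, this bound and \eqref{eq:dist} give
\[
0<\sigma_v-\sigma_u\leq v-u+65a_0,\qquad|\pi_u-\pi_v|\geq v-u-2a_0 .
\]
Extend $w$ by $w(t)=1$ for $t\leq0$. For $j\geq0$, the terms $w(t)-w(t+j)$ are non-negative and sum to $j$ over $t\in\mathbb Z$. There are at most $\delta$ choices of $u$, and at most $2a_0\delta$ straddling pairs have an irregular endpoint. Summing over the junctions, we obtain
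\begin{equation}\label{eq:junction}
\Psi(\sigma)\geq\Psi(\id)-67a_0\delta\cdot4n_1,\qquad\Psi(\pi)\leq\Psi(\id)+4a_0\delta\cdot4n_1 .
\end{equation}

\emph{Step 3: the gain inside $X$.} Let $D(p)=\sum_{q\in[n]\setminus\{p\}}w(|p-q|)$. Summing over the rows in $X$ gives
\[
2I(\pi)+\Psi(\pi)=\sum_{u\in X}\big(D(\pi_u)-e(u)\big),\qquad2I(\id)+\Psi(\id)=\sum_{u\in X}D(u).
\]
For $u\notin X$, we have $D(\pi_u)=D(u)=2W$ by \eqref{eq:isolated}. Hence $\sum_{X}D(\pi_u)=\sum_{X}D(u)$. Since $I(\sigma)=I(\id)$, it follows that
\[
(I+\Psi)(\sigma)-(I+\Psi)(\pi)=\frac12\sum_{u\in X}e(u)+\Psi(\sigma)-\frac{\Psi(\id)+\Psi(\pi)}2 .
\]
The matrices $A$ and $B$ differ on at most $d|X|$ pairs that meet $X$, and each changes the comparison by at most one. With Step 1 and \eqref{eq:junction}, we conclude that
\begin{equation}\label{eq:gain}
0\geq\Phi(\sigma)-\Phi(\pi)\geq\frac12\sum_{u\in X}e(u)-276\,a_0\delta n_1-d|X| .
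\end{equation}

\emph{Step 4: the gain exceeds the losses.} Let $G_b=\sum_{u\in b}g(u)$ and $\kappa(u)=|N(u)|-|N_\pi(u)|$. Then $h=2g+\kappa$, $\sum_u\kappa(u)=0$ and $-\kappa\leq g$. The function $\kappa$ can be negative only in the first and last blocks, which are distinct and lie in $X$. So the sum of its positive values is at most $G_{\rm first}+G_{\rm last}$, and
\[
\sum_{b\subseteq X}H_b^2\leq8\sum_{b\subseteq X}G_b^2+2(G_{\rm first}+G_{\rm last})^2\leq12\sum_{b\subseteq X}G_b^2 .
\]
By \eqref{eq:e} and $g\leq2\delta$, we have $g^2\leq4\delta(e+1)$. The Cauchy--Schwarz inequality gives $G_b^2\leq8\delta^2\sum_{u\in b}(e(u)+1)$. With \eqref{eq:gain} and \eqref{eq:X}, this yields
\[
\sum_{b\subseteq X}H_b^2\leq96\,\delta^2\big(552\,a_0\delta n_1+3d|X|\big)\leq10^5\,\delta^4(\eta n_1+c_0n_0).
\]
On the other hand, $X$ contains $n_1$ loud blocks and $n_0$ dirty blocks, so
\[
\sum_{b\subseteq X}H_b^2\geq\frac{n_1a_1^4+n_0a_0^4}8\geq\frac{\delta^4}8\Big(\frac{n_1}{2000^4}+\frac{\eta^4n_0}{16}\Big).
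\]
Choose $\eta$ with $10^5\eta<2000^{-4}/8$, and then $c_0$ with $10^5c_0<\eta^4/128$. The last two bounds contradict each other.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}
By Lemma~\ref{lem:quiet}, $U=[n]$ is $a$-good with $a=a_1$, and $U^\circ=[n]$. Give $\pi$ its orientation. An \emph{inversion} is a pair $u<v$ with $\pi_u>\pi_v$. By Lemma~\ref{lem:good}(i) and (iii), a regular $u$ is inverted with at most $60a+5a$ objects on each side. Hence
\begin{equation}\label{eq:reg}
|\pi_u-u|\leq65a\qquad\mbox{for regular }u .
\end{equation}
By Lemma~\ref{lem:good}(ii), every $u$ then satisfies $|\pi_u-u|\leq2\delta+65a\leq2.1\,\delta$.

The displacement $|\pi_u-u|$ is at most the number of inversions involving $u$. So $\sum_u|\pi_u-u|$ is at most twice the number of inversions, as in \citet{DG}, and it remains to count them. There are at most $\sum_uh(u)/a$ irregular objects, and each is in at most $10\delta$ inversions. As $a\geq\delta/2000$, these account for at most $C\sum_uh(u)$ inversions.

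For the others, let $T_u=(u+200a,u+202a]$ if $u\leq n/2$, and $T_u=[u-202a,u-200a)$ otherwise. Let $\mu(u)$ be the minimum of $h$ on $T_u$. It is attained at a regular object $z$. Bounding the minimum by the mean gives $\sum_u\mu(u)\leq2\sum_uh(u)$.

Let $u<v$ be an inversion between regular objects, so that $v-u\leq60a$. The object $z$ chosen for $u$ lies on one side of both $u$ and $v$, at distances between $140a$ and $262a$. By \eqref{eq:reg}, it stays on that side of both under $\pi$. Applying \eqref{eq:iso} to $(u,z)$ and to $(v,z)$ and subtracting, we get
\[
0>\pi_v-\pi_u\geq v-u-h(u)-h(v)-2\mu(u).
\]
Thus $v-u\leq\max(3h(u),3h(v),6\mu(u))$. The number of such pairs is at most $\sum_u(6h(u)+6\mu(u))\leq18\sum_uh(u)$. This completes the proof. \qed

\end{document}
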